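# Minimax Estimation of Group Average Treatment Effects with Unobserved Target Membership: A Third-Order Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Treatment effects in a high-risk population often have to be estimated from two unlinked samples. An analysis cohort of size $n$ records treatment and outcome, and a reference sample of size $m$ records who is at high risk. We determine the minimax risk of this problem, up to logarithmic factors, for all $m$ and $n$. The model is nonparametric, the propensity score is at least as smooth as the outcome regressions, and the reference sample may contain only some of the covariates. Existing theory suggests that the risk is set by two pairs of functions: propensity with outcome regression, and membership score with treatment effect. We show that this is false. The risk contains a further term $(mn^2)^{-1/(2+\kappa)}$, where $\kappa$ is the value of an explicit linear program, and this term can be polynomially larger than all the others. It persists when the covariates are uniform and the treatment effect is affine in the membership score. We construct a soft-targeting estimator that attains the rate, and give conditions for its asymptotic linearity. The results determine, on the polynomial scale, how large the cohort must be for the target effect to be estimated as precisely as if the conditional effect were known.

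## 1 Introduction

In dementia prevention, the population of interest is often defined by a biomarker that is measured only in small studies. Medication use and clinical outcomes are recorded in much larger cohorts that lack the biomarker. Let $H$ indicate high-risk membership, $Z$ a subgroup and $Y(a)$ the potential outcome under treatment $a$. The group average treatment effect in the target population is
$$
\psi(z)=E\{Y(1)-Y(0)\mid H=1,Z=z\}. \tag{1}
$$

Zhang et al. (2026) estimate (1) by soft targeting. In their Setting II, a membership score is learned in a reference sample and used to average a treatment-effect surface learned in the analysis cohort. They prove asymptotic normality under a correct logistic score model, a fixed basis that preserves the target, the product-rate condition of Chernozhukov et al. (2018), and comparable sample sizes. This leaves two design questions. How accurately can (1) be estimated when the score and the effect are not parametric? How large a cohort is needed to make full use of $m$ biomarker measurements?

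Existing minimax theory describes two obstacles, each involving a pair of functions. Confounding limits the estimation of an average effect through the combined smoothness of the propensity score and the outcome regression (Robins et al., 2008, 2009, 2017). Averaging one unknown function against another is limited in the same way as estimating a quadratic functional (Bickel and Ritov, 1988; Birgé and Massart, 1995). Kennedy et al. (2024) give the treatment contrast its own smoothness and find the pointwise rate for the conditional effect. Liu and Neykov (2026) treat global losses, and Hou and Li (2026) study the role of the covariate density. These three papers concern one sample.

The closest work is on transporting effects between populations (Dahabreh et al., 2020). Zeng et al. (2023) derive influence functions when the target sample has only some of the covariates. Their minimax analysis concerns arm-specific means and requires both samples to have the same covariates. Identification of latent-group effects is a separate question, studied by Ding and Lu (2017), Kurbucz (2026) and Lan et al. (2026). We take the identifying assumptions of Zhang et al. as given.

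We show that the two obstacles interact, and that together they can be polynomially worse than either one. This paper (i) determines the minimax rate in Setting II, including a third-order term that to our knowledge is new; (ii) allows arbitrary sample sizes and a reference sample with only some of the covariates; and (iii) finds the sharp exponent $\nu^*$ such that a cohort of size $m^{\nu^*}$ marks the boundary of root-$m$ estimation.

Our estimator builds on truncated products of multiresolution estimates (Kerkyacharian and Picard, 1996; Tchetgen et al., 2008; Robins et al., 2008), with separate folds for separate factors as in Newey and Robins (2018). Our lower bound uses the cancellation between an effect and a confounding perturbation from Robins et al. (2009) and Kennedy et al. (2024). The new step is to couple that cancellation with a random score at a second spatial scale, and to show that the resulting obstruction is the only additional one.

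## 2 Methods

We fix a subgroup, keep only its members, and drop $z$ from the notation. Write $X=(V,U)\in[0,1]^d$, where $V\in[0,1]^{d_0}$ is recorded in both samples and $1\le d_0\le d$. The analysis sample consists of $n$ independent copies of $(X,A,Y)$. The independent reference sample consists of $m$ independent copies of $(V,H)$.

In the analysis population, let $f$ and $g$ be the densities of $X$ and $V$, and define
$$
\pi(x)=\Pr(A=1\mid X=x),\qquad p_1=f\pi,\qquad p_0=f(1-\pi),
$$
$$
\mu_a(x)=E(Y\mid X=x,A=a),\qquad \tau(v)=E\{\mu_1(X)-\mu_0(X)\mid V=v\}.
$$
In the reference population, let $f_R$ be the density of $V$ and $W(v)=\Pr(H=1\mid V=v)$ the membership score. Put $w=f_RW$ and $q=\int w$.

### 2.1 Identification and assumptions

The assumptions of Zhang et al. are **(A1)** consistency, **(A2)** unconfoundedness given $X$, **(A3)** treatment positivity, and **(A4)** treatment-effect sufficiency:
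$$
E\{Y(1)-Y(0)\mid H,W\}=E\{Y(1)-Y(0)\mid W\}.
$$
Suppose both samples come from one population. Since $E(H\mid W)=W$, these assumptions give $E[\{Y(1)-Y(0)\}H]=E\{\tau(V)W(V)\}$. Hence
$$
\psi=\theta/q,\qquad \theta=\int w(v)\tau(v)\,dv. \tag{2}
$$
We take (2) as the estimand and allow $f_R\ne g$. In that case $\psi$ is the average of $\tau$ over the high-risk members of the reference population.

Let $\|F\|_t$ be the Hölder norm of order $t$. It is the maximum of the sup norms of the derivatives up to order $k=\lceil t\rceil-1$ and the $(t-k)$-Hölder seminorms of those of order $k$. Fix
$$
0<\beta\le\alpha,\qquad \gamma\ge\beta,\qquad \delta>0,\qquad L\ge4.
$$
The model $\mathcal P$ consists of all laws satisfying two conditions.

**(B1) Smoothness:** $\|p_a\|_\alpha$, $\|\mu_a\|_\beta$, $\|\tau\|_\gamma$ and $\|w\|_\delta$ are at most $L$, for $a=0,1$.

**(B2) Boundedness and overlap:** $|Y|\le1$, $p_a\ge1/L$ and $q\ge1/L$.

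All these functions, and both covariate densities, are unknown. Assuming $\gamma\ge\beta$ loses nothing, because $\tau$ is automatically $\beta$-smooth.

Put $s=\alpha+\beta$ and define
$$
\epsilon_1=(n^2)^{-\frac1{2+d/s}},\qquad
\epsilon_2=(mn)^{-\frac1{2+d_0/(\gamma+\delta)}},\qquad
\epsilon_3=(mn^2)^{-\frac1{2+\kappa}}.
$$
Here $\kappa$ is the maximum of $d_0y_1+dy_2$ over $y_1,y_2\ge0$ subject to
$$
(\gamma+\delta)y_1\le1,\qquad \delta y_1+sy_2\le1,\qquad(\delta+\beta)y_1+\alpha y_2\le1. \tag{3}
$$
Evaluating the vertices gives
$$
\kappa=\begin{cases}
\max\left\{\dfrac ds,\ \dfrac{d_0+d\gamma/s}{\gamma+\delta}\right\},&\gamma\ge s,\\[3mm]
\max\left\{\dfrac ds,\ \dfrac{d_0+d}{s+\delta},\ \dfrac{d_0+d(\gamma-\beta)/\alpha}{\gamma+\delta}\right\},&\gamma<s.
\end{cases}
$$
Let $\epsilon=\max(\epsilon_1,\epsilon_2,\epsilon_3)$ and $\Lambda=\log_2(1/\epsilon)$. Constants $c,C$, and those implicit in $\lesssim$, depend only on $d,\alpha,\beta,\gamma,\delta,L$.

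### 2.2 Three-step estimation

First, we approximate $\theta$ by a sum of products. Split the analysis sample into $2J+3$ equal folds, discarding any remainder. From the first fold, obtain pilot estimates with
$$
\|\hat p_a\|_\alpha\le L,\qquad \hat p_a\ge1/L,\qquad E\|\hat p_a-p_a\|_\infty^k\le C_kn^{-c_1k}\quad(k\ge1). \tag{4}
$$
Appendix A.1 constructs them with $c_1=\min\{\alpha/(2d),1/5\}$. We fix an integer $J$ with $c_1(J+1)\ge1$. Put $\hat g=\int(\hat p_0+\hat p_1)\,du$ and
$$
\rho_a=\frac{p_a\mu_a}{\hat p_a},\qquad \zeta=\frac f{\hat g},\qquad e_a=1-\frac{p_a}{\hat p_a},\qquad e_*=1-\frac g{\hat g}.
$$
Then
$$
\sum_{i,j=0}^J\rho_a\zeta\,e_a^ie_*^j=\mu_a\frac fg\,(1-e_a^{J+1})(1-e_*^{J+1}). \tag{5}
$$
Thus $\theta$ is close to $\sum_a(2a-1)\sum_{i,j=0}^J\int w\rho_a\zeta e_a^ie_*^j\,dx$. We call each integrand a monomial.

Second, we estimate every factor at every resolution. Let $P_l$ be the $L_2$ projection onto functions that are polynomial on each dyadic cube of side $2^{-l}$, with degree at most $\lceil\max(\alpha,\gamma,\delta)\rceil$ in each coordinate. Put $\Delta_0=P_0$ and $\Delta_l=P_l-P_{l-1}$. Write $\Delta_l(x,x')$ and $\Delta_l(v,v')$ for the kernels in dimensions $d$ and $d_0$. With $\mathbb P$ denoting a sample average, define
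$$
\begin{aligned}
\hat\Delta_lw&=\mathbb P\{H\Delta_l(v,V)\},\\
\hat\Delta_l\rho_a&=\mathbb P\{\mathbb I(A=a)Y\Delta_l(x,X)/\hat p_a(X)\},\\
\hat\Delta_l\zeta&=\mathbb P\{\Delta_l(x,X)/\hat g(V)\},\\
\hat\Delta_le_a&=\Delta_l1-\mathbb P\{\mathbb I(A=a)\Delta_l(x,X)/\hat p_a(X)\},\\
\hat\Delta_le_*&=\Delta_l1-\mathbb P\{\Delta_l(v,V)/\hat g(V)\}.
\end{aligned} \tag{6}
$$
The first average uses the reference sample. One fold is assigned to $\rho_a$, one to $\zeta$, and one to each of the $J$ copies of $e_a$ and the $J$ copies of $e_*$. Given the pilot fold, the estimates for the factors of a monomial are independent and unbiased.

Third, we retain only the resolutions that matter. Write a monomial as $wF_0F_1\cdots F_r$, where $F_0=\rho_a$. Estimate its integral by
$$
\sum\int\hat\Delta_lw\prod_{i=0}^r\hat\Delta_{l_i}F_i\,dx,
$$
where the sum is over nonnegative integer vectors $(l,l_0,\dots,l_r)$ with
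$$
(\gamma+\delta)l\le\Lambda,\qquad \delta l+\beta l_0+\alpha(l_1+\dots+l_r)\le\Lambda. \tag{7}
$$
Adding over the monomials, with signs $2a-1$, estimates $\theta$. By (7), finer components of the score are paired with coarser corrections for confounding.

### 2.3 Cross-fitted estimator

Let $\hat\theta$ be the average of these estimates over the $2J+3$ cyclic rotations of the folds. With $\bar H$ the reference-sample mean of $H$, the proposed estimator is
$$
\hat\psi=\hat\theta/\hat q,\qquad \hat q=\max\{\bar H,1/(2L)\}.
$$
If $n<2J+3$, set $\hat\psi=0$.

### 2.4 Minimax risk and inference

Let $R_{m,n}=\inf_{\tilde\psi}\sup_{\mathcal P}E|\tilde\psi-\psi|$, where the infimum is over all estimators based on the two samples.

**Theorem 1 (Minimax rate under Setting II).** *For all $m,n\ge1$,*
$$
c\left(m^{-1/2}+n^{-1/2}+\epsilon\right)\le R_{m,n}\le\sup_{\mathcal P}E|\hat\psi-\psi|\le C\left\{m^{-1/2}+n^{-1/2}+\epsilon\log^{2J+3}(en)\right\}.
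$$
*The lower bound already holds when both covariate laws are known to be uniform, $Y$ is binary, (A1)–(A4) hold, and $\tau$ is an affine function of $W$.*

The last sentence shows that a low-dimensional treatment-effect surface does not remove the obstruction when the score itself must be learned.

Let $\Gamma=\mu_1-\mu_0+A(Y-\mu_1)/\pi-(1-A)(Y-\mu_0)/(1-\pi)$ be the doubly robust signal.

**Theorem 2 (Inference under Setting II).** *Suppose $m,n\to\infty$ and $\epsilon\log^{2J+3}(en)=o(m^{-1/2}+n^{-1/2})$. Then, uniformly over $\mathcal P$,*
$$
\hat\psi-\psi=\frac1m\sum_{j=1}^m\frac{H_j\{\tau(V_j)-\psi\}}q+\frac1n\sum_{i=1}^n\frac{w(V_i)\{\Gamma_i-\tau(V_i)\}}{q\,g(V_i)}+o_p(m^{-1/2}+n^{-1/2}).
$$
*The first sum is over the reference sample and the second is over the analysis sample.*

These summands form the efficient influence function for a transported effect (Zeng et al., 2023, Lemma 1). They are bounded, so asymptotic normality follows whenever their variances are nondegenerate. By Theorem 1, the rate condition is necessary up to its logarithmic factor.

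### 2.5 Efficiency comparison

The first two nonparametric terms correspond to two easier problems. Up to logarithms, the minimax rate is $n^{-1/2}+\epsilon_1$ if $w$ is known. It is $m^{-1/2}+n^{-1/2}+\epsilon_2$ if $p_0$ and $p_1$ are known, as in a trial with a known covariate law.

The actual problem can be harder than both. Take $m=n$, $d=d_0=18$, $\alpha=\beta=1$, $\gamma=2$ and $\delta=1/4$. Then
$$
\epsilon_1=n^{-2/11},\qquad\epsilon_2=n^{-1/5},\qquad\epsilon_3=n^{-1/6}.
$$
The proof explains why. Confounding can hide a local treatment effect from every single analysis record, so two nearby records are needed to reveal it. That local effect changes $\psi$ only through its alignment with the score, which takes a nearby reference record to reveal. Information therefore arrives in triples.

The contrast's own smoothness is essential here. If $\gamma=\beta$, $d_0=d$ and $m=n$, then $\epsilon_3$ never exceeds $\max(\epsilon_1,\epsilon_2)$.

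The third-order term also changes the required cohort size.

**Corollary (Required cohort size).** *Let $n\asymp m^\nu$ with $\nu>1$, and put*
$$
\nu^*=\max\left\{\frac12+\frac d{4s},\ \frac{d_0}{2(\gamma+\delta)},\ \frac\kappa4\right\}.
$$
*If $\nu>\nu^*$, then*
$$
\sqrt m(\hat\psi-\psi)\rightsquigarrow N\left[0,\ \mathrm{Var}\{\tau(V)\mid H=1\}/q\right].
$$
*This is the limit obtained by averaging the true $\tau$ over the high-risk reference subjects. If $\nu<\nu^*$, then $\sqrt m\,R_{m,n}$ diverges polynomially.*

For example, take $d=d_0=13$, $\alpha=\beta=1$, $\gamma=3$ and $\delta=1/4$. The two pairwise conditions suggest that $n\gg m^{17/8}$ is enough. The true threshold is $m^{5/2}$.

Borrowing from the cohort can nevertheless give a polynomial gain. When $s<d/2$, every estimator based only on $m$ complete records $(X,A,Y,H)$ has worst-case risk at least $c\,m^{-2s/(2s+d)}$. An unlinked cohort above the threshold improves this to $m^{-1/2}$.

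## 3 Discussion

With unobserved membership, learning the target population and removing confounding cannot be assessed separately. Their interaction adds one term to the minimax risk, and Theorem 1 shows that no further term is needed, although the estimator uses products of many factors.

The results have several limits. The upper bound requires $\beta\le\alpha$. The lower bound does not use this condition, but we do not claim that it is sharp otherwise. The bounds differ by a logarithmic factor in the nonparametric terms, and the estimator uses the smoothness indices. If the two covariate laws differ, our target is the high-risk reference population. Targeting the high-risk analysis population would introduce a further density ratio. We have not determined the rate when $H$ is observed in part of the analysis cohort, and we have not studied finite-sample performance.

# Supplementary Material

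## A Theoretical results

### A.1 Projections and pilot estimators

Write $x\sim_lx'$ if the two points share a dyadic cube of side $2^{-\max(l-1,0)}$, and likewise for $v$. The projections have the standard properties
$$
|\Delta_l(x,x')|\lesssim2^{dl}\,\mathbb I(x\sim_lx'),\qquad\|P_lF\|_\infty\lesssim\|F\|_\infty,
$$
$$
\|F-P_lF\|_\infty+\|\Delta_lF\|_\infty\lesssim2^{-tl}\|F\|_t\qquad(t\in\{\alpha,\beta,\gamma,\delta\}). \tag{8}
$$
The last follows from Taylor's theorem. The same properties hold in dimension $d_0$. By the tensor-product structure, $\int\Delta_l(x,x')\,du'=\Delta_l(v,v')$.

For the pilot, take $l$ with $2^{dl}\asymp n^{1/2}$ and let $\tilde p_a=\mathbb P\{\mathbb I(A=a)P_l(\cdot,X)\}$. Its bias is $O(n^{-\alpha/(2d)})$ in sup norm. Bernstein's inequality and a union bound over its $O(n^{1/2})$ coefficients show that the sup norm of its stochastic error is $O(n^{-1/4}\sqrt{\log n})$ in every fixed moment.

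Fix a countable sup-norm dense subset of $\{p:\|p\|_\alpha\le L,\ p\ge1/L\}$. Let $\hat p_a$ be its first element whose distance to $\tilde p_a$ is within $1/n$ of the infimum. Then $\|\hat p_a-p_a\|_\infty\le2\|\tilde p_a-p_a\|_\infty+1/n$, which proves (4).

### A.2 Proof of the upper bound in Theorem 1

We may assume $n\ge2J+3$. Then $1/n\le\epsilon<1$, and the definition of $\epsilon$ gives
$$
\frac{\epsilon^{-d/s}}{n^2}\le\epsilon^2,\qquad\frac{\epsilon^{-d_0/(\gamma+\delta)}}{mn}\le\epsilon^2,\qquad\frac{\epsilon^{-\kappa}}{mn^2}\le\epsilon^2. \tag{9}
$$
It suffices to treat one rotation. Condition on its pilot fold. By (4), (B1), (B2) and $\beta\le\alpha$, every monomial has $\|F_0\|_\beta\le C$ and $\|F_i\|_\alpha\le C$ for $i\ge1$.

**Step 1: Bias.** By (8), the conditional mean of the term indexed by $(l,l_0,\dots,l_r)$ is $O(2^{-\{\delta l+\beta l_0+\alpha\sum_{i\ge1}l_i\}})$. There are $O\{(1+k)^{r+1}\}$ vectors whose exponent lies in $[k,k+1)$. The vectors that violate the second condition in (7) therefore contribute $O\{\epsilon(1+\Lambda)^{r+1}\}$ in total.

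Let $l^*$ be the largest integer with $(\gamma+\delta)l^*\le\Lambda$. Restore the omitted vectors with $l\le l^*$ and sum over monomials. By (5), the result is
$$
\int(P_{l^*}w)\tau\,dv+O\left(\max_a\|\hat p_a-p_a\|_\infty^{J+1}\right).
$$
The last term has expectation $O(1/n)$. By orthogonality and (8),
$$
\left|\int(w-P_{l^*}w)\tau\right|=\left|\int(w-P_{l^*}w)(\tau-P_{l^*}\tau)\right|\lesssim2^{-(\gamma+\delta)l^*}\lesssim\epsilon.
$$
The expected absolute conditional bias is thus $O\{\epsilon\log^{2J+2}(en)\}$.

**Step 2: Terms with at least two errors.** Write each estimate in (6) as its mean plus a centered error, and expand the product. The resulting terms are indexed by the set $T$ of factors that contribute their error. In this step $|T|\ge2$.

Let $C_F(x,x')$ be the covariance kernel of the error of factor $F$ at level $k$. The weights in (6) and the densities $f,g,w$ are bounded. Therefore
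$$
|C_F(x,x')|\lesssim n^{-1}\{1+2^{dk}\mathbb I(x\sim_kx')\}\qquad(F=\rho_a,\zeta,e_a).
$$
For $e_*$ the same bound holds with $d_0$ and $v\sim_kv'$. Every analysis factor consequently satisfies
$$
\sup|C_F|\lesssim\frac{2^{dk}}n,\qquad\int|C_F(x,x')|\,du'\lesssim\frac{1+2^{d_0k}\mathbb I(v\sim_kv')}n. \tag{10}
$$
Similarly, at level $l$, $|C_w|\lesssim m^{-1}\{1+2^{d_0l}\mathbb I(v\sim_lv')\}$.

The errors are independent and the means are bounded. So the second moment $Q_T$ of the term indexed by $T$ is at most $C\iint\prod_{F\in T}|C_F|$. Let $k_1\ge\dots\ge k_t$ be the levels of the analysis factors in $T$. Apply the second bound in (10) to the first of these factors and the first bound to the others. This gives
$$
Q_T\lesssim\begin{cases}
n^{-t}\,2^{d(k_2+\dots+k_t)},&w\notin T,\\
m^{-1}n^{-t}\,2^{d_0\min(l,k_1)+d(k_2+\dots+k_t)},&w\in T.
\end{cases} \tag{11}
$$

If $t=1$, then $w\in T$. By (7) and (9), $Q_T\lesssim2^{d_0l}/(mn)\le\epsilon^2$.

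Now let $t\ge2$. At most one analysis factor has weight $\beta$ in (7), and $\beta\le\alpha$. Moving that weight to the largest level gives
$$
\delta l+\beta k_1+\alpha(k_2+\dots+k_t)\le\Lambda. \tag{12}
$$
In particular $sk_2\le\Lambda$, so $2^{dk_2}\le\epsilon^{-d/s}\le n^2$ by (9). It follows that $2^{dk_i}/n\le2^{dk_i/2}$ for $i\ge3$. Put
$$
y_1=\frac{\min(l,k_1)}\Lambda,\qquad y_2=\frac{k_2+(k_3+\dots+k_t)/2}\Lambda.
$$
This pair satisfies (3). The first constraint follows from (7). The second follows from (12), $k_2\le k_1$ and $s/2\le\alpha$. The third follows from (12) and $\Lambda y_1\le\min(l,k_1)$.

If $w\notin T$, then (11) gives $Q_T\lesssim\epsilon^{-dy_2}/n^2\le\epsilon^{-d/s}/n^2$. If $w\in T$, it gives
$$
Q_T\lesssim\frac{\epsilon^{-d_0y_1-dy_2}}{mn^2}\le\frac{\epsilon^{-\kappa}}{mn^2}.
$$
Both bounds are at most $\epsilon^2$ by (9). There are $O\{(1+\Lambda)^{2J+3}\}$ retained vectors. The sum of all terms with $|T|\ge2$ therefore has $L_2$ norm $O\{\epsilon\log^{2J+3}(en)\}$.

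**Step 3: Terms with one error.** Fix a monomial, a factor $F$, and the levels of the other factors. Let $R$ be the product of the means of those other factors at these levels. The retained levels of $F$ form either an empty set or an interval $\{0,\dots,l'\}$.

Summing over this interval gives the centered sample average of $b_F\cdot(P_{l'}R)(X)$. Here $b_F$ is the bounded signed weight multiplying the kernel in (6). For $F=w$ or $e_*$, the function $P_{l'}R$ is first integrated over $u$.

Let $G_F$ be the sum of $P_{l'}R$ over the levels of the other factors. By (8), the bounds on $\|R\|_\infty$ are summable, so $\|G_F\|_\infty\le C$. The terms with $|T|=1$ thus have total $L_2$ norm $O(m^{-1/2}+n^{-1/2})$.

**Step 4: The ratio.** We have
$$
\hat\psi-\psi=\{(\hat\theta-\theta)-\psi(\hat q-q)\}/\hat q. \tag{13}
$$
Here $|\psi|\le2$, $\hat q\ge1/(2L)$ and $|\hat q-q|\le|\bar H-q|$. Steps 1–3 now give the upper bound. $\square$

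### A.3 Proof of Theorem 2

Under the rate condition, Steps 1 and 2 above contribute $o(m^{-1/2}+n^{-1/2})$ in mean absolute value. It remains to identify the terms in Step 3.

Fix the levels of the other factors, and let $l''$ be their maximum. Then $R$ is a polynomial of bounded degree on each cube of level $l''$. Equivalence of norms for such polynomials bounds its gradient by $C2^{l''}\|R\|_\infty$ on each cube. Hence
$$
\|R-P_{l'}R\|_\infty\lesssim2^{l''-l'}\|R\|_\infty\qquad(l'\ge l'').
$$
As $n\to\infty$, both $\Lambda$ and $l'$ tend to infinity. Dominated convergence with the summable bounds in (8) shows that $G_F$ differs from the product of the other factors by $o(1)$ in sup norm. This holds uniformly over the model and the pilot.

By (4), $e_a$, $e_*$, $\rho_a-\mu_a$ and $\zeta-f/g$ tend to zero in sup norm, in every fixed moment. A centered average of a function with sup norm $o(1)$ is negligible at the stated scale. Thus only the monomials with $i+j\le1$ contribute.

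Write $\bar\mu_a(v)=E\{\mu_a(X)\mid V=v\}$ and $\pi_a=p_a/f$. For arm $a$, the errors of $w,\rho_a,\zeta,e_a,e_*$ contribute the centered averages of, respectively,
$$
H\bar\mu_a,\qquad\frac{w\,\mathbb I(A=a)Y}{g\pi_a},\qquad\frac{w\mu_a}g,\qquad-\frac{w\,\mathbb I(A=a)\mu_a}{g\pi_a},\qquad-\frac{w\bar\mu_a}g.
$$
Averaging over rotations turns each fold average into the full analysis-sample average, up to $O(1/n)$. Taking the difference of the arms gives
$$
\hat\theta-\theta=\frac1m\sum_j\{H_j\tau(V_j)-\theta\}+\frac1n\sum_i\frac{w(V_i)}{g(V_i)}\{\Gamma_i-\tau(V_i)\}+o_p(m^{-1/2}+n^{-1/2}).
$$
Finally, $\hat q=\bar H$ with probability tending to one, and $\hat q-q\to0$ in probability, both uniformly over $\mathcal P$. Substitution into (13) completes the proof. $\square$

### A.4 Proof of the lower bound in Theorem 1

Write $\mathrm{Hel}^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, which is subadditive over independent components. We use Le Cam's bound: if $\psi=\pm\Psi$ throughout the supports of two priors, whose data laws are $P_\pm$, then
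$$
R_{m,n}\ge\Psi\{1-\mathrm{Hel}(P_+,P_-)\}.
$$

**Step 1: Construction.** Let the covariates be uniform in both samples, let $Y\in\{-1,1\}$, and put $S=2A-1$. Take scales $h_1,h_2\in(0,1]$ with $1/h_1$ an integer.

Fix a smooth nonzero function $\varphi$ supported inside $(0,1)^{d_0}$, with $\int\varphi=0$ and $|\varphi|\le1$. Partition $[0,1]^{d_0}$ into cells of side $h_1$, and let $\varphi_j$ be the rescaled copy of $\varphi$ in cell $j$. Fix a smooth $B$ supported in $[-1,1]^d$ with $\sum_{k\in\mathbb Z^d}B(x-k)^2=1$. With independent uniform signs $\lambda_j,\sigma_k$, put
$$
\Phi(v)=\sum_j\lambda_j\varphi_j(v),\qquad\Xi(x)=\sum_k\sigma_kB(x/h_2-k).
$$
The function $\Xi$ is bounded, with $E\Xi(x)=0$ and $E\Xi(x)^2=1$.

Under hypothesis $\omega\in\{-1,1\}$, define
$$
W=\tfrac12+\omega b_W\Phi,\qquad t=b_\tau\Phi,\qquad\xi=b_\pi\Xi,\qquad\eta=-t\,\Xi/b_\pi,
$$
$$
\pi=(1+\xi)/2,\qquad E(Y\mid X,S)=\eta+St.
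$$
For a small constant $c_2$, the amplitudes satisfy
$$
b_\pi=c_2h_2^\alpha,\qquad b_W\le c_2h_1^\delta,\qquad b_\tau\le c_2^2\min\{h_1^\gamma,\ h_2^\alpha\min(h_1,h_2)^\beta\}. \tag{14}
$$
Scaling shows that $\|\xi\|_\alpha$, $\|\eta\|_\beta$, $\|t\|_\gamma$ and $\|W-\frac12\|_\delta$ are $O(c_2)$. Since $\gamma\ge\beta$, every resulting law lies in $\mathcal P$.

Here $\tau=2t$ is affine in $W$, $q=1/2$, and
$$
\psi=4\omega\,b_Wb_\tau\int\varphi^2.
$$
Drawing $H,A,Y(0),Y(1)$ independently given $X$ makes (A1)–(A4) hold.

Relative to the uniform law on $\{-1,1\}^2$, the density of $(S,Y)$ given $X$ is
$$
1+S\xi+Y(\eta+\xi t)+SY\,t(1-\Xi^2). \tag{15}
$$
For small $c_2$ it is at least $1/2$, and each coefficient is at most one in absolute value. Its average over $\sigma$ equals one for every $\lambda$.

**Step 2: Conditioning on the reference sample.** The reference sample has the same marginal law under both hypotheses, because the signs $\omega\lambda_j$ are uniform. Given this sample, the $\lambda_j$ are independent with means $\omega M_j$, where $M_j$ does not depend on $\omega$.

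Given the reference covariates, let $r_\pm$ be the two possible laws of the labels in cell $j$, and let $m_j$ be their number. Bayes' rule gives $M_j=(r_+-r_-)/(r_++r_-)$. Its conditional second moment is
$$
\int\frac{(r_+-r_-)^2}{2(r_++r_-)}\le\mathrm{Hel}^2(r_+,r_-)\lesssim m_jb_W^2.
$$
Therefore
$$
EM_j^2\lesssim mh_1^{d_0}b_W^2. \tag{16}
$$

From now on, condition on the reference sample and on the analysis covariates. These have the same law under both hypotheses. So $\mathrm{Hel}^2(P_+,P_-)$ is the expected squared Hellinger distance between the conditional laws of the analysis labels.

**Step 3: Information in a set of analysis records.** Consider $r$ records, with record $i$ in cell $j(i)$. Their label density $Q_\omega$ is the average of a product of $r$ expressions (15). Expand this product into $4^r$ terms. Call the three nonconstant summands of (15) types $S$, $Y$ and $SY$.

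Each factor of type $Y$ or $SY$ contains one sign $\lambda_{j(i)}$. If a term has an even number of these factors, its average does not depend on $\omega$. If it has an odd number, averaging the signs gives a factor of absolute value at most $\max_i|M_{j(i)}|$.

Now consider a term of the odd kind. If it contains a factor of type $SY$, it is $O(b_\tau)$. Otherwise it has an odd number of factors of type $Y$. Types $S$ and $Y$ both change sign under $\sigma\mapsto-\sigma$. The term therefore averages to zero unless it also contains a factor of type $S$, in which case it is $O(b_\pi\cdot b_\tau/b_\pi)=O(b_\tau)$.

Thus $|Q_+-Q_-|\le C^rb_\tau\max_i|M_{j(i)}|$. Since $Q_\pm\ge2^{-r}$,
$$
\mathrm{Hel}^2(Q_+,Q_-)\le C^rb_\tau^2\sum_{i=1}^rM_{j(i)}^2. \tag{17}
$$

**Step 4: Counting dependent sets.** Call two analysis records close if $\|X_i-X_{i'}\|_\infty\le2h_2$. Records that are not close share no sign $\sigma_k$. Suppose a record is close to no other. Averaging over its signs $\sigma_k$ replaces its factor (15) by one, whatever $\lambda$ is. We may therefore delete all such records.

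Join two remaining records if they are close or if their values of $V$ lie in the same cell. Distinct components of this graph depend on disjoint sets of signs, so their labels are independent. Let $N_r$ count the components of size $r\ge2$.

Under closeness alone, such a component splits into $k$ clusters. Each has at least two records, so $k\le r/2$. The component then has a spanning tree with $r-k$ closeness edges and $k-1$ cell edges. Integrating out one leaf at a time shows that a specified tree of this kind occurs with probability at most $(4h_2)^{d(r-k)}h_1^{d_0(k-1)}$.

There are at most $r^{r-2}2^{r-1}$ labelled trees with two edge types, and $\binom nrr^{r-2}\le(en)^r$. Hence
$$
EN_r\le C^r\,n^2h_2^d\max_{1\le k\le r/2}(n^2h_1^{d_0}h_2^d)^{k-1}(nh_2^d)^{r-2k}. \tag{18}
$$
Suppose that, for a small constant $c_0$,
$$
n^2h_1^{d_0}h_2^d\le c_0,\qquad nh_2^d\le c_0. \tag{19}
$$
Then the maximum in (18) is at most $c_0^{r/2-1}$. The $M_j$ are independent of the analysis covariates. Summing (17) over components and using (16) gives
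$$
\mathrm{Hel}^2(P_+,P_-)\lesssim mh_1^{d_0}b_W^2b_\tau^2\,n^2h_2^d\sum_{r\ge2}C^rc_0^{r/2-1}\lesssim mn^2h_1^{d_0}h_2^d\,b_W^2b_\tau^2. \tag{20}
$$

**Step 5: The parametric and pairwise terms.** Below, $c_3$ is a sufficiently small constant.

For the parametric terms, set $h_1=1$ and $\xi=\eta=0$, and use deterministic signs. Changing the sign of $t$, with $b_\tau=c_3n^{-1/2}$ and $b_W$ constant, gives $R_{m,n}\gtrsim n^{-1/2}$. Changing the sign of $W-\frac12$, with $b_W=c_3m^{-1/2}$ and $b_\tau$ constant, gives $R_{m,n}\gtrsim m^{-1/2}$.

For $\epsilon_1$, we may assume $n\epsilon_1^2\ge1/c_0$, since otherwise $\epsilon_1\lesssim n^{-1/2}$. Set $h_1=1$, hold $W=\frac12+c_2\varphi$ fixed, and take $t=\omega b_\tau\varphi$. Choose $h_2=\epsilon_1^{1/s}$ and $b_\tau=c_3\epsilon_1$, so that $nh_2^d=1/(n\epsilon_1^2)\le c_0$. There are now no random signs $\lambda_j$. Steps 3 and 4 apply with $M_j=1$ and with closeness edges only, so $k=1$ in (18). They give
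$$
\mathrm{Hel}^2\lesssim n^2h_2^db_\tau^2=c_3^2.
$$
Thus $R_{m,n}\gtrsim\epsilon_1$.

For $\epsilon_2$, we may assume $m\epsilon_2^2\ge1$. Set $\xi=\eta=0$, so the label density is $1+SYt$. Choose
$$
h_1=1/\lceil\epsilon_2^{-1/(\gamma+\delta)}\rceil,\qquad b_W=c_2h_1^\delta,\qquad b_\tau=c_3h_1^\gamma.
$$
Then $nh_1^{d_0}\le1/(m\epsilon_2^2)\le1$. The cells are independent given the conditioning in Step 2, and (17) holds in each cell. A cell contains $r$ records with probability at most $(nh_1^{d_0})^r/r!$. Summing over $r\ge1$ and over the cells gives
$$
\mathrm{Hel}^2\lesssim mnh_1^{d_0}b_W^2b_\tau^2\lesssim c_3^2.
$$
Since $b_Wb_\tau\asymp c_3\epsilon_2$, we obtain $R_{m,n}\gtrsim\epsilon_2$.

**Step 6: The third-order term.** By Step 5, we may assume
$$
\epsilon_3\ge c_0^{-1/2}\max(m^{-1/2},\epsilon_2).
$$
Let $(y_1,y_2)$ attain $\kappa$ in (3), and choose
$$
h_1=1/\lceil\epsilon_3^{-y_1}\rceil,\qquad h_2=\epsilon_3^{y_2},\qquad b_W=c_2h_1^\delta,\qquad b_\tau=c_3\epsilon_3^{1-\delta y_1}.
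$$
The constraints (3) say exactly that
$$
1-\delta y_1\ge\max\{\gamma y_1,\ \alpha y_2+\beta\max(y_1,y_2)\}.
$$
Hence (14) holds for small $c_3$. Using $mn^2\epsilon_3^{2+\kappa}=1$ and $y_1\le1/(\gamma+\delta)$, we also have
$$
n^2h_1^{d_0}h_2^d\le\frac1{m\epsilon_3^2}\le c_0,\qquad
nh_2^d=\frac{\epsilon_3^{-2-d_0y_1}}{mn}\le\left(\frac{\epsilon_2}{\epsilon_3}\right)^{2+d_0/(\gamma+\delta)}\le c_0.
$$
So (19) holds, and (20) gives $\mathrm{Hel}^2\lesssim c_3^2mn^2\epsilon_3^{2+\kappa}=c_3^2$. Since $b_Wb_\tau\asymp c_3\epsilon_3$, Le Cam's bound gives $R_{m,n}\gtrsim\epsilon_3$. $\square$

### A.5 Derivation of the efficiency comparison

If $w$ is known, reference samples of any size can be simulated. Letting $m\to\infty$ in Theorem 1 gives the upper bound $n^{-1/2}+\epsilon_1$, up to logarithms. The corresponding lower bounds in Step 5 of Appendix A.4 hold $w$ fixed.

If the $p_a$ are known, use $\hat p_a=p_a$ and the exact $\zeta$, and replace $\epsilon$ by $\max(\epsilon_2,1/n)$. Only the monomials $w\rho_a\zeta$ remain, and only the case $t=1$ occurs in Step 2 of Appendix A.2. The lower bounds $m^{-1/2}$, $n^{-1/2}$ and $\epsilon_2$ all hold $p_a=1/2$ fixed.

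Suppose $\gamma=\beta$, $d_0=d$ and $m=n$, and put $s_0=\beta+\min(\alpha,\delta)$. Since $\beta+4\min(\alpha,\delta)\le3\alpha+3\delta$, the formula for $\kappa$ gives $\kappa\le3d/(2s_0)$. Hence
$$
\epsilon_3\le n^{-2/(2+d/s_0)}=\max(\epsilon_1,\epsilon_2).
$$

For $n\asymp m^\nu$, the terms $\epsilon_1,\epsilon_2,\epsilon_3$ are polynomially smaller than $m^{-1/2}$ exactly when $\nu$ exceeds the respective entries of $\nu^*$. Each is polynomially larger when $\nu$ is below its entry. The Corollary follows from Theorems 1 and 2, because the analysis-sample sum in Theorem 2 is negligible when $\nu>1$.

Finally, in the construction for $\epsilon_1$, the indicator $H$ has the same conditional law under both hypotheses and is independent of $(A,Y)$ given $X$. Observing it adds no information. Replacing $n$ by $m$ gives the stated lower bound for $m$ complete records. $\square$
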